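# Biased PU Matrix Completion Converges at a Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a thresholded $n\times n$ matrix from a random subset of its ones. For this problem Hsieh, Natarajan and Dhillon proposed biased matrix completion (BiasMC) and stated an error bound that decays polynomially. We show that for dense matrices the method has no polynomial rate, even when the problem itself does. Suppose the underlying matrix has nuclear norm $O(n)$ and a constant margin, and each one is revealed with probability $d/n$. The minimax error is then of order $d^{-1/2}$, and a convex program attains it. In contrast, the worst-case error of BiasMC lies between $c/\log^5 d$ and $C/\log^2 d$. The lower bound holds on a single matrix, simultaneously for every bias, every nuclear norm radius and every threshold bounded away from 0 and 1. We also prove logarithmic lower bounds for the weighted hinge and logistic losses, and for the optimal convex program when its weight is slightly too small.

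## 1 Introduction

Recommender systems and social networks often record only positive events. A standard way to complete such data is to treat unobserved entries as zeros, give them a small weight, and fit a regularized low-rank model by least squares [7]. Hsieh, Natarajan and Dhillon [6] formalized this as positive-unlabeled (PU) matrix completion. In their deterministic setting, a matrix $M$ of bounded nuclear norm is thresholded to give a binary matrix $Y$, and some ones of $Y$ are revealed. They state that the weighted estimator, BiasMC, recovers $Y$ at a polynomial rate, and they ask how its bias should be selected.

How small can the error be made by the best selection? We show that it remains polylogarithmic. Let $d$ be the expected number of observations in a row of ones. Our contributions are as follows.

1. We show that the guarantee in [6] cannot hold for dense matrices, for any estimator. With a margin added, the minimax error is of order $d^{-1/2}$.
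2. Under the same margin, the best-tuned BiasMC has worst-case error $(\log d)^{-\Theta(1)}$. To reach error $\epsilon$ it needs $d\ge\exp(c\epsilon^{-1/5})$, whereas $d=O(\epsilon^{-2}+\log n)$ suffices for another convex program.
3. We extend the lower bound to a family of convex losses that includes those of the biased SVM [10] and weighted logistic regression [9].

**Outline of the paper.** Section 2 describes the setting and the minimax benchmark. Section 3 treats BiasMC, and Section 4 treats other losses. Proofs are in Appendix A.

**Related Work.** The model of [6] was taken up in [5], and minimax bounds for one-bit completion with both signs observed appear in [3]. We know of no earlier lower bound that separates BiasMC from the minimax rate.

The closest results concern halfspaces. Long and Servedio [11] showed that random label noise can defeat convex potentials over a fixed linear class, and van Rooyen et al. [16] escaped this with a loss that is unbounded below. Here the radius is free and the class can contain $Y$ itself, so the obstruction has to be quantitative. Daniely, Linial and Shalev-Shwartz [2] proved exponential lower bounds for kernel methods under adversarial label noise. We borrow their idea that a predictor of polynomial norm behaves like a polynomial of logarithmic degree. In our problem, however, the noise is random with a known rate, and the features are learned from the data.

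Our hard pattern is a variant of the set-intersection matrices whose approximate nuclear norm was bounded by Razborov [12], and our certificate is a dual witness in the style of Sherstov [15]. Such inapproximability results do not by themselves imply misclassification, because a perfect classifier of small norm exists. We therefore analyze the actual minimizer, including the regime in which it overfits. Our upper bounds use the double hinge loss of du Plessis et al. [4] and the polynomial approximation idea of Shalev-Shwartz et al. [14].

## 2 Problem Settings

### 2.1 Deterministic setting

Let $M\in\mathbb R^{n\times n}$ and $Y_{ij}=\mathbf 1(M_{ij}>1/2)$. Each one of $Y$ is revealed independently with probability $p\le 1/2$; in the notation of [6], $p=1-\rho$. Let $\Omega$ be the revealed set, $A$ its indicator matrix, and $d=np$. The error of a score matrix $X$ at threshold $\theta$ is

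$$R_\theta(X)=n^{-2}\,\#\{(i,j)\notin\Omega:\ \mathbf 1(X_{ij}>\theta)\ne Y_{ij}\}.$$

Revealed entries are not counted, since they are known.

We write $J$ for an all-ones matrix, $\circ$ for the entrywise product and $\|\cdot\|$ for the spectral norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|X\|_\Omega^2=\sum_\Omega X_{ij}^2$. Throughout, **we assume $d\ge C\log n$** for a sufficiently large $C$. Constants $c,C>0$ may depend on the fixed parameters of each statement, but not on $n$, $p$ or $\tau$.

**Hardness without a margin:** Theorem 5 of [6] states an error of $O(tn^{-3/2}+1/d)$ when $\|M\|_*\le t$, and that paper treats $t$ as a constant. But $Y$ has at most $4\|M\|_F^2\le4t^2$ ones, so a dense $Y$ requires $t=\Omega(n)$. At that scale the bound fails for every estimator. Any binary $Y$ arises from $M=J/2+Y/(2n)$, which has $\|M\|_*\le n$. For uniformly random $Y$, the expected error is at least $(1-p)/2\ge1/4$.

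### 2.2 Deterministic setting with a margin

The natural repair is to keep the entries away from the threshold. Define

$$\mathcal M(\tau)=\{M:\ \|M\|_*\le\tau n,\ \ M_{ij}\notin(0,1)\text{ for all }i,j\}.$$

Let $h(x)=\max(0,\,x/2,\,x-1/2)$ be the double hinge loss, and consider

$$\min_{\|X\|_*\le\tau n}\ \sum_{\Omega^c}h(X_{ij})-\frac{1-p}{p}\sum_{\Omega}X_{ij}.\tag{1}$$

Standard arguments give the following benchmark.

**Proposition 1.** *For $1\le\tau\le\sqrt d$, the minimax expected error over $\mathcal M(\tau)$ is of order $\tau/\sqrt d$. Program (1) with threshold $1/2$ attains it.*

## 3 The Rate of Biased Matrix Completion

BiasMC with bias $\alpha\in(0,1)$ and radius $T>0$ solves

$$\min_{\|X\|_*\le T}\ \alpha\|X-J\|_\Omega^2+(1-\alpha)\|X\|_{\Omega^c}^2.\tag{2}$$

The bias recommended in [6] is $\alpha^*=1-p/2$. The other estimator of that paper, ShiftMC, minimizes $\|X-A/p\|_F^2$ subject to $\|X\|_*\le T$ and $0\le X_{ij}\le1$.

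### 3.1 A pattern that the nuclear norm cannot resolve

We first construct a sparse pattern $Z$ with a good margin. Its mass can be spread into a matrix $G$ with small entries, at a spectral cost below the sampling noise level $n/\sqrt d$.

**Lemma 1.** *Fix $\eta\in(0,1/10]$ and let $N=4\lceil20\eta^{-2}\log d\rceil$. For every integer $m\in[n/\log^3d,\ \eta^2n]$ there are $m\times m$ matrices $S$ and $G$ such that, with $Z_{ij}=\mathbf 1(S_{ij}=0)$:*

1. *$S$ has integer entries and $\|S\circ S\|_*\le16N^2m$;*
2. *every row and column sum of $Z$ lies in $[m/(2N),\,2m/N]$;*
3. *$G\circ Z=0$, $\|G\|_\infty\le\eta$ and $\|G\|_1\le16\|Z\|_1$;*
4. *$\|Z-G\|\le C_0\eta n/\sqrt d$, where $C_0$ is an absolute constant.*

The matrices $S\circ S$ and $J-S\circ S$ satisfy the margin condition and threshold to $J-Z$ and $Z$. However, property 4 says that a matrix of affordable nuclear norm has nearly the same inner product with $G$ as with $Z$. To move its scores on $Z$, an estimator must also move them on the much larger support of $G$. Under the squared loss it is cheaper to misclassify $Z$.

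### 3.2 Lower and upper bounds

**Theorem 1 (Main Result 1).** *Fix $\theta_0\in(0,1/2]$. For every $\tau\in[2,\log^2d]$ there is $M\in\mathcal M(\tau)$ for which the following holds with probability at least $1-1/n$. For all $\alpha\in(0,1)$, $T>0$ and $\theta\in[\theta_0,1-\theta_0]$, the solution $\hat X$ of (2) satisfies*

$$R_\theta(\hat X)\ge\frac{c\,\tau^2}{\log^5d}.$$

*The same bound holds for ShiftMC.*

The statement is simultaneous in $\alpha$, $T$ and $\theta$. It therefore covers tuning by validation, and even tuning by an oracle that knows $Y$. When half of the ones are revealed, the error is at least $c/\log^5n$, while (1) achieves $O(n^{-1/2})$ on $\mathcal M(2)$.

The lower bound is tight up to the power of the logarithm.

**Theorem 2.** *Let $\tau\ge1$ and $M\in\mathcal M(\tau)$. The solution of (2) with $\alpha=\alpha^*$ and $T=nd^{1/4}$ satisfies $\mathbb E R_{1/2}(\hat X)\le C\tau^2/\log^2d$.*

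## 4 Other Convex Losses

One might hope that a classification loss removes the problem. Fix convex Lipschitz functions $\ell_0,\ell_1:\mathbb R\to\mathbb R$, with $\ell_0\ge0$ and $\ell_0(x)=O(x^{-2})$ as $x\to-\infty$. Consider

$$\min_{\|X\|_*\le T}\ \sum_{\Omega^c}\ell_0(X_{ij})+\frac{1-p}{p}\sum_\Omega\ell_1(X_{ij}).\tag{3}$$

The expected loss at a one of $Y$ is $(1-p)(\ell_0+\ell_1)$. Suppose it is minimized at $x_1$, and fix a threshold $\theta<x_1$ with $\ell_0(\theta)>0$. Choose $\mu\in\partial\ell_0(x_1)$ with $-\mu\in\partial\ell_1(x_1)$, and define the nonnegative remainders

$$B_0(z)=\ell_0(x_1+z)-\ell_0(x_1)-\mu z,\qquad B_1(z)=\ell_1(x_1+z)-\ell_1(x_1)+\mu z.$$

**Theorem 3 (Main Result 2).** *Suppose that one of the following holds:*

*(a) $B_0(z)>0$ for all $z\ne0$;*

*(b) $B_1(z)\ge\beta|z|$ for some $\beta>0$ and all $z$, and $\ell_0$ vanishes somewhere.*

*Then there is $M\in\mathcal M(\log^2d)$ such that, with probability at least $1-Cd^{-1/4}$, every solution of (3), for every $T>0$, has $R_\theta(\hat X)\ge c/\log d$.*

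The minimax error on this class is of order $(\log^2d)/\sqrt d$. The theorem includes three notable cases.

- **Weighted logistic loss.** The pair $\ell_0=\log(1+e^x)$, $\ell_1=\kappa\log(1+e^{-x})$, with $\kappa>1$ and $\theta=0$, satisfies (a).
- **Biased SVM.** The pair $\ell_0=(1+x)_+$, $\ell_1=\kappa(1-x)_+$, with $\kappa>1$ and $\theta=0$, satisfies (b).
- **Program (1) with a wrong weight.** The pair $\ell_0=h$, $\ell_1=-\kappa x$, with $1/2<\kappa<1$ and $\theta=1/2$, satisfies (a).

In the last case, $\kappa=1$ is minimax optimal, while $\kappa=0.99$ has at best a logarithmic rate. Only the exact weight cancels the penalty that unobserved ones place on large, correct scores.

## 5 Conclusions

With a margin, PU matrix completion is solvable at a polynomial rate, but no choice of bias or radius lets BiasMC attain one. The same obstruction affects the weighted hinge and logistic losses. We have not determined the exact power of the logarithm for BiasMC, which lies between 2 and 5. Our results also leave open thresholds that tend to 0 or 1, and factorized solvers whose rank is capped below that of the convex solution.

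## A Proofs

We use two published inequalities, both with absolute constants. First, let $m\le n$ and consider an $m\times m$ matrix with independent centered entries, each bounded by $1/p$ and of variance at most $1/p$. By [1], its spectral norm is at most

$$C\big(\sqrt{mp}+\sqrt{\log n}\big)/p,\tag{4}$$

both in expectation and with probability at least $1-n^{-3}$. In particular, $\Xi=Y-A/p$ satisfies $\mathbb E\|\Xi\|\le Cn/\sqrt d$.

Second, let $z_1,\dots,z_m$ be i.i.d. bounded vectors in a Hilbert space. Symmetrization and Rudelson's inequality [13], applied in their span, give

$$\mathbb E\Big\|\sum_i z_i\otimes z_i\Big\|\le2m\|\mathbb E\, z_1\otimes z_1\|+C\log m\ \mathbb E\max_i|z_i|^2.\tag{5}$$

Recall also that $\|UV^\top\|_*\le\|U\|_F\|V\|_F$, and that every $X$ has a factorization $UV^\top$ with $\|U\|_F^2=\|V\|_F^2=\|X\|_*$. The nuclear norm of a matrix is at least the sum of those of its diagonal blocks. The notation $o(\cdot)$ refers to $d\to\infty$ with $\eta$ fixed.

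### A.1 Proof of Proposition 1

The objective of (1) equals $\sum_{\Omega^c}\big(h(X_{ij})-Y_{ij}X_{ij}\big)+\langle\Xi,X\rangle$. Each summand is minimized at $M_{ij}$, and exceeds its minimum by at least $1/4$ at a misclassified entry. Comparing $\hat X$ with $M$ gives $n^2R_{1/2}(\hat X)/4\le2\tau n\|\Xi\|$. This proves the upper bound.

For the lower bound, put $b=\lceil1/p\rceil$ and $k=\lfloor\frac\tau2\sqrt{n/b}\rfloor$, so that $k\ge1$ and $kb\le n$. Let $M$ consist of $k$ uniformly random binary rows, each repeated $b$ times, padded with zero rows. Then $\|M\|_*\le\sqrt k\sqrt{kbn}\le\tau n$.

A bit equal to one has no revealed copy with probability $(1-p)^b\ge1/8$, and it then looks exactly like a zero. So each of the $kbn$ entries is unobserved and misclassified with probability at least $1/16$. The expected error is at least $kb/(16n)\ge c\tau/\sqrt d$. ∎

### A.2 Proof of Lemma 1

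**The pattern.** Let $D=N/4$. A row label $(x,a)$ and a column label $(y,b)$ are elements of $\{0,1\}^D\times\{0,\dots,N-1\}$. Put

$$s=b-a-x\cdot y+N\,\mathbf 1(a\ge N/2)\,\mathbf 1(b<N/2).$$

Then $|s|<N$, so $s=0$ exactly when $s\equiv0\pmod N$. Moreover $s=\langle u,v\rangle$ for

$$u=\big(\sqrt N,\,-a/\sqrt N,\,-x,\,\sqrt N\,\mathbf 1(a\ge N/2)\big),\qquad v=\big(b/\sqrt N,\,\sqrt N,\,y,\,\sqrt N\,\mathbf 1(b<N/2)\big),$$

and $|u|^2,|v|^2\le4N$. Since $s^2=\langle u\otimes u,v\otimes v\rangle$, property 1 holds for any choice of $m$ row labels and $m$ column labels.

**Spreading its mass.** Let $L=\lfloor\eta N/6\rfloor$. For $-N/2<\omega\le N/2$, let $c_\omega=\min\{1,(2-|\omega|/L)_+\}$. The de la Vallée Poussin kernel on $\mathbb Z_N$ is

$$f(s)=\frac1N\sum_\omega c_\omega e^{2\pi i\omega s/N}.$$

It equals $2F_{2L}-F_L$, where the Fejér kernels $F_L,F_{2L}$ are nonnegative and sum to one. Hence $\sum_s|f(s)|\le3$ and $|f|\le f(0)=3L/N\le\eta/2$.

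Set $g(0)=0$, and $g(s)=f(s)/(1-f(0))$ for $s\not\equiv0$. Then $|g|\le\eta$ and $\sum_s|g(s)|\le4$. Also,

$$\psi(s):=\mathbf 1(s\equiv0)-g(s)=\frac1{N(1-f(0))}\sum_{|\omega|>L}(1-c_\omega)\,e^{2\pi i\omega(b-a-x\cdot y)/N}.$$

View $\psi$ as an integral operator between the label spaces, with uniform probability measures. Terms with different $\omega$ have orthogonal row spaces and orthogonal column spaces, and their coefficients are at most one. The exponential with frequency $\omega$ has norm

$$\Big\|\tfrac12\begin{pmatrix}1&1\\1&e^{-2\pi i\omega/N}\end{pmatrix}\Big\|^D=\cos^D\Big(\frac{\pi\omega}{2N}\Big).$$

Therefore $\|\psi\|\le\cos^D(\pi\eta/12)\le e^{-\eta^2D/40}\le d^{-1/2}$.

**Choosing the labels.** Draw $m$ row labels and $m$ column labels independently and uniformly. Let $S$ and $G$ have entries $s$ and $g(s)$.

Given either label, $s$ is uniform modulo $N$. By Chernoff bounds, with probability at least $1-1/m$, property 2 holds and all row and column sums of $|G|$ are at most $8m/N$. This event implies property 3. It also bounds the squared column norms of $Z-G$ by $10m/N$, and these are always at most $m$.

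The $m$ sampled rows of $\psi$, as functions of the column label, have squared $L^2$ norm at most $5/N$. By (5), their Gram matrix $\Gamma$ satisfies $\mathbb E\|\Gamma\|\le2m/d+C(\log m)/N$. Given the row labels, the columns of $Z-G$ are i.i.d. with second moment matrix $\Gamma$. A second use of (5) gives, with absolute constants,

$$\mathbb E\|Z-G\|^2\le\frac{4m^2}d+\frac{Cm\log m}N\le\frac{C'm}p\le\frac{C'\eta^2n^2}d.$$

Here we used $p\log n=p\log d+p\log(1/p)\le\log d\le N$. By Markov's inequality, some choice of labels has all four properties. ∎

**Consequences for sampled blocks.** Let $A'$ be the observations from a block of $Y$ equal to $J-Z$, and let $\Xi'=J-Z-A'/p$. Define

$$H=\frac{G\circ(J-A')}{1-p}=G+\frac p{1-p}\,G\circ\Xi',\qquad H'=\frac{G\circ A'}p=G-G\circ\Xi'.$$

The matrix $H$ is supported on unobserved entries and satisfies $|H|\le2|G|$ entrywise. The matrix $H'$ is supported on observed entries.

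Let $A''$ be the observations from a block equal to $Z$. Put $\nu=C_1\eta n/\sqrt d$ for a large absolute constant $C_1$. By (4), property 4 and $d\ge\eta^{-2}\log n$, with probability at least $1-3n^{-3}$,

$$\|J-A'/p-H\|,\ \ \|J-A'/p-H'\|,\ \ \|Z-H'\|,\ \ \|A''/p-G\|,\ \ \|A''/p-Z\|\ \le\ \nu.\tag{6}$$

We have $\nu=o(m/N)$. Hence $\nu m=o(\|Z\|_1)$, and (6) gives $\|A''/p\|\le3m/N$. Finally, $\|G\|_F^2\le16\eta\|Z\|_1$.

### A.3 Proof of Theorem 1

Put $K=8/\theta_0^2$, and take $\eta$ sufficiently small in terms of $\theta_0$. Apply Lemma 1 with $m=\lfloor\tau n/(64N^2)\rfloor$, and set

$$M=\operatorname{diag}(J,\ S\circ S,\ J-S\circ S),\qquad\text{so that}\qquad Y=\operatorname{diag}(J,\ J-Z,\ Z).$$

The first block has side $n-2m$. Since $\|M\|_*\le n+32N^2m\le\tau n$, we have $M\in\mathcal M(\tau)$. Also $\|Z\|_1\ge c\,n^2\tau^2/\log^5d$, so it suffices to find $\|Z\|_1/6$ errors.

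With probability at least $1-1/n$, (6) and the following Chernoff bounds all hold:

- $|\Omega|\le2nd$, and hence $\|A\|_*\le n\sqrt{2d}$;
- the first block has at least $n^2/4$ unobserved entries;
- the second block has at least $pm^2/2$ observed entries;
- the third block has at least $\|Z\|_1/3$ unobserved ones.

The rest of the proof is deterministic. Put $w=\alpha/(1-\alpha)$ and $\kappa=wp$. By Lagrange duality, for some $\Lambda\ge0$ the solution $\hat X$ minimizes

$$F(X)=\|X\|_{\Omega^c}^2+w\|X-J\|_\Omega^2+\Lambda\|X\|_*.$$

Setting the off-diagonal blocks to zero increases neither the loss nor the norm. So each diagonal block of $\hat X$ minimizes the corresponding objective on that block, which we also call $F$.

**Step 1: the first block forces $\Lambda$ to be large.** If fewer than $n^2/8$ unobserved scores exceed $\theta$, then $R_\theta\ge1/8$ and we are done. Otherwise $F(\hat X)\le F(A)$ gives

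$$\theta_0^2n^2/8\le\|\hat X\|_{\Omega^c}^2\le\Lambda\|A\|_*\le\Lambda n\sqrt{2d}.\tag{7}$$

For small $\eta$, this implies $\nu\le\Lambda/(4K)\le\Lambda/8$.

**Step 2: a small bias loses the third block.** Suppose $\kappa\le K(1+\Lambda/m)$, and let $X$ be the third block of $\hat X$. From $F(X)\le F(0)$,

$$\|X\|_{\Omega^c}^2+\Lambda\|X\|_*\le2\kappa\,|\langle A''/p,X\rangle|.\tag{8}$$

In this block $G$ is supported on unobserved entries. By (6), the right side of (8) is at most

$$2K\big(\|G\|_F\|X\|_{\Omega^c}+\nu\|X\|_*\big)+2K\,\frac\Lambda m\,\frac{3m}N\,\|X\|_*.$$

Since $2K\nu+6K\Lambda/N\le\Lambda$, we obtain

$$\|X\|_{\Omega^c}^2\le4K^2\|G\|_F^2\le64K^2\eta\|Z\|_1.$$

For small $\eta$, at most $\|Z\|_1/6$ unobserved scores in this block exceed $\theta_0$. So at least $\|Z\|_1/6$ unobserved ones are misclassified.

**Step 3: a large bias loses the second block.** Suppose $\kappa>K(1+\Lambda/m)$. Let $X$ be the second block of $\hat X$, and let $\bar x$ be its mean over the observed entries. By Jensen's inequality,

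$$\tfrac12\kappa m^2(1-\bar x)^2\le F(X)\le F(J)\le m^2+\Lambda m,$$

so $|1-\bar x|\le\theta_0/2$.

Put $W=X-\bar xJ$ and $\sigma=-\langle J,W\rangle$. As $W$ sums to zero over the observed entries, $\sigma=-\langle J-A'/p,W\rangle$. By Jensen's inequality again, the observed loss of $\bar xJ$ is at most that of $X$. Thus $F(X)\le F(\bar xJ)$ implies

$$U+\Lambda(\|X\|_*-\bar xm)\le0,\qquad U:=\|W\|_{\Omega^c}^2-2\bar x\sigma.\tag{9}$$

Now $\|X\|_*^2\ge\|X\|_F^2\ge\bar x^2m^2+U$. If $U>0$, both terms in (9) would be positive. Hence $U\le0$, and $\|W\|_{\Omega^c}^2\le4|\sigma|$.

Inequality (9) also gives $\|W\|_*\le\|X\|_*+\bar xm\le4m+4|\sigma|/\Lambda$. By (6),

$$|\sigma|\le\|H\|_F\|W\|_{\Omega^c}+\nu\big(4m+4|\sigma|/\Lambda\big).$$

Since $\nu\le\Lambda/8$, it follows that $|\sigma|\le2\|H\|_F\|W\|_{\Omega^c}+8\nu m$. Combining this with $\|W\|_{\Omega^c}^2\le4|\sigma|$ yields

$$\|W\|_{\Omega^c}^2\le64\|H\|_F^2+64\nu m\le\big(4096\,\eta+o(1)\big)\|Z\|_1.$$

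A correctly classified zero has $X_{ij}\le1-\theta_0$, and so $W_{ij}\le-\theta_0/2$. For small $\eta$, at most half of the $\|Z\|_1$ zeros in this block are classified correctly.

**ShiftMC.** Its objective splits over the blocks in the same way. The matrix $A$ minimizes its loss entrywise on $[0,1]$, so (7) holds. Comparison with zero gives (8) with $\kappa=1$, so Step 2 applies. ∎

### A.4 Proof of Theorem 2

Write $2M_{ij}-1=\langle u_i,v_j\rangle$ with $\sum_i|u_i|^2=\sum_j|v_j|^2\le3\tau n$. Let $z_{ij}=\langle u_i,v_j\rangle/(|u_i||v_j|)$. The margin gives $|\langle u_i,v_j\rangle|\ge1$, so $\sum_{ij}z_{ij}^{-2}\le9\tau^2n^2$. Every entrywise power of $(z_{ij})$ is a matrix of inner products of unit vectors, and so has nuclear norm at most $n$.

Let $Q$ be the truncation at degree $2k$ of the Chebyshev series

$$|z|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}T_{2j}(z).$$

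Its error on $[-1,1]$ is at most $1/(2k)$. The polynomial $P(z)=(Q(z)-Q(0))/z$ therefore satisfies $|P(z)-\operatorname{sign}z|\le1/(k|z|)$. The absolute coefficients of $T_{2j}$ sum to at most $(1+\sqrt2)^{2j}$, so those of $P$ sum to at most $6^k$.

Take $k=\lfloor\frac14\log_6d\rfloor$ and $x_*=(2-p)/(3-2p)\in[2/3,3/4]$. Define $X^0_{ij}=x_*(1+P(z_{ij}))/2$. Then

$$\|X^0\|_*\le6^kn\le T,\qquad\|X^0-x_*Y\|_F^2\le C\tau^2n^2/k^2.$$

For $\alpha^*$ we have $w=(2-p)/p\ge1$ and $w(1-x_*)=x_*(1-p)/p$. Up to scaling and an additive constant, the objective of (2) is

$$\|X-x_*Y\|_{\Omega^c}^2+w\|X-x_*Y\|_\Omega^2+2x_*\langle\Xi,X\rangle.$$

Compare $\hat X$ with $X^0$ and take expectations, using $wp\le2$:

$$\mathbb E\|\hat X-x_*Y\|_F^2\le3\|X^0-x_*Y\|_F^2+4T\,\mathbb E\|\Xi\|\le Cn^2\big(\tau^2/k^2+d^{-1/4}\big).$$

Each misclassified entry contributes at least $1/36$ to $\|\hat X-x_*Y\|_F^2$. ∎

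### A.5 Proof of Theorem 3

**The instance.** Take $\eta$ sufficiently small in terms of $\ell_0,\ell_1,\theta$. Apply Lemma 1 with $m=\lfloor n\log^2d/(64N^2)\rfloor$. Then $m\asymp n$ and $\|Z\|_1\asymp n^2/\log d$.

Let $k=\lfloor\log^4d\rfloor$ and $r_0=\lfloor\log^{3.8}d\rfloor$. By Warren's theorem [17], $k^2$ quadratic polynomials in $2kr_0\le k^2$ variables take at most $(Ck/r_0)^{2kr_0}=2^{o(k^2)}$ sign patterns. This bounds the number of patterns obtained by thresholding $k\times k$ matrices of rank at most $r_0$ at $\theta$. By Hoeffding's inequality and a union bound, some binary $k\times k$ matrix has at most $0.55k^2$ ones and differs from each such pattern in at least $0.45k^2$ places.

Repeat each row and column of this matrix $\lfloor m/k\rfloor$ times, and pad with zeros to obtain an $m\times m$ matrix $\Pi$. Set

$$M=\operatorname{diag}(J,\ S\circ S,\ \Pi).$$

Then $\|M\|_*\le n+16N^2m+\sqrt k\,m\le n\log^2d$.

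**The good event.** Let $\varepsilon$ be a matrix of independent random signs, and let $|Q|$ denote the entrywise absolute value. Symmetrization, contraction [8] and (4) give

$$\mathbb E\sup_{\|Q\|_*\le1}\langle A/p-Y,|Q|\rangle\le2\,\mathbb E\|\varepsilon\circ A/p\|\le Cn/\sqrt d.$$

So with probability at least $1-Cd^{-1/4}$, all of the following hold:

- this supremum is at most $nd^{-1/4}$;
- the first three bounds of (6) hold, and $\|A\|_*\le n\sqrt{2d}$;
- the first block has at least $n^2/4$ unobserved entries;
- at most a fraction $0.3$ of the unpadded part of $\Pi$ is observed.

As before, $\hat X$ minimizes the loss in (3) plus $\Lambda\|X\|_*$ for some $\Lambda\ge0$.

**Step 1: small $\Lambda$.** The function $\ell_0$ is convex and tends to zero at $-\infty$, so it is nondecreasing. Fix $\xi>0$ with $\ell_0(\theta-\xi)\le\ell_0(\theta)/2$, and compare $\hat X$ with $\hat X-\xi(J-A)$. No loss term increases, and each unobserved score above $\theta$ saves at least $\ell_0(\theta)/2$. The penalty grows by at most $3\Lambda\xi n\sqrt d$.

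Hence either $R_\theta\ge1/8$, or $\Lambda\ge c_1n/\sqrt d$ with $c_1$ independent of $\eta$. Assume the latter. For small $\eta$ we then have $\mu\nu\le\Lambda/2$.

**Step 2: large $\Lambda$.** Suppose $\Lambda>n/\log^{1.8}d$. Let $\hat X=U\Sigma V^\top$ be the compact SVD, of rank $r$, and put $Q=UV^\top$. Moving from $\hat X$ in the direction $-Q$ lowers the penalty at rate $r\Lambda$. By optimality and the Lipschitz property,

$$r\Lambda\le C\langle J+A/p,|Q|\rangle\le C\big(2n\sqrt r+rnd^{-1/4}\big).$$

Thus $r\le C\log^{3.6}d\le r_0$.

Pick one copy of each repeated row and column of $\Pi$ at random. On every resulting submatrix, $\hat X$ misclassifies a fraction at least $0.45$ of the entries. By averaging, the same is true on the unpadded part of $\Pi$. At least a fraction $0.15$ of that part is then both misclassified and unobserved, so $R_\theta\ge c$.

**Step 3: intermediate $\Lambda$.** Suppose $\Lambda\le n/\log^{1.8}d$. Let $X$ be the second diagonal block of $\hat X$, and put $W=X-x_1J$.

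Form a competitor by replacing $X$ with $x_1J$ and setting all other entries in those rows and columns to a constant $x_0$. Those other entries are unobserved. If $X^{\rm rest}$ is the untouched submatrix, then

$$\|\hat X\|_*\ge\|X^{\rm rest}\|_*+\|W\|_*-|x_1|m,$$

while the competitor has norm at most $\|X^{\rm rest}\|_*+|x_1|m+2|x_0|n$. With sums taken inside the second block, optimality gives

$$\sum_{\Omega^c}B_0(W_{ij})+\frac{1-p}p\sum_\Omega B_1(W_{ij})+\mu\langle J-A'/p,W\rangle+\Lambda\|W\|_*\le\zeta,\tag{10}$$

where $\zeta=n^2\ell_0(x_0)+2\Lambda n(|x_0|+|x_1|)$. In each case we show that at least half of the zeros in this block are misclassified, which gives $R_\theta\ge c/\log d$.

*Case (a).* Take $x_0=-\log^{0.6}d$. Then $\zeta=O(n^2/\log^{1.2}d)=o(\|Z\|_1)$. By convexity and (a), for each $\delta>0$ there is $C_\delta$ with $|z|\le\delta+C_\delta B_0(z)$ for all $z$.

Let $\mathcal B=\sum_{\Omega^c}B_0(W_{ij})$. From (6) and (10),

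$$\mathcal B\le\mu|\langle H,W\rangle|+\zeta\le32\mu\delta\|Z\|_1+2\mu\eta C_\delta\mathcal B+\zeta.$$

Choose $\delta$ small, and then $\eta$ small, to get $\mathcal B\le\frac12B_0(\theta-x_1)\|Z\|_1$. Each correctly classified zero contributes at least $B_0(\theta-x_1)$ to $\mathcal B$. So at most half of the zeros are correct.

*Case (b).* Take a fixed $x_0$ with $\ell_0(x_0)=0$. Then $\zeta=C_2\Lambda n=o(\|Z\|_1)$ for a constant $C_2$. Let $\mathcal V=p^{-1}\sum_\Omega|W_{ij}|$, so that $|\langle H',W\rangle|\le\eta\mathcal V$. From (6) and (10),

$$(\beta/2-\mu\eta)\,\mathcal V+\tfrac12\Lambda\|W\|_*\le C_2\Lambda n.$$

For small $\eta$, this gives $\mathcal V=o(\|Z\|_1)$ and $\|W\|_*\le2C_2n$.

Write $W_{ij}=\langle u_i,v_j\rangle$ with $\sum_i|u_i|^2=\sum_j|v_j|^2\le2C_2n$, and put $\gamma=64C_2n/m=O(1)$. At most $m/32$ rows have $|u_i|^2>\gamma$, and at most $m/32$ columns have $|v_j|^2>\gamma$. By property 2, together they contain at most $m^2/(8N)\le\|Z\|_1/4$ of the zeros.

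Let $\Phi$ equal zero on these rows and columns, and $W\circ W$ elsewhere. Then $\|\Phi\|_*\le\gamma^2m$ and $0\le\Phi\le\gamma|W|$ entrywise. By (6),

$$\langle Z,\Phi\rangle\le\langle H',\Phi\rangle+\nu\gamma^2m\le\eta\gamma\mathcal V+\nu\gamma^2m=o(\|Z\|_1).$$

Each correctly classified zero outside the removed rows and columns contributes at least $(x_1-\theta)^2$ to the left side. So at most $(1/4+o(1))\|Z\|_1$ zeros are correct. ∎
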